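# Individual Treatment Effects under Noncompliance: Sharp Bounds and Closed Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Richardson (2025) give sharp bounds on the probability mass function (pmf) of the individual treatment effect (ITE) when the potential outcomes are discrete and their marginals are known. We remove both hypotheses. We determine the sharp pmf bounds for a randomized trial with arbitrary noncompliance and arbitrary real outcomes, without assuming monotonicity. With two arms, each bound is the best of three explicit expressions, and perfect compliance recovers the earlier theorem. The bounds follow from a formula for arbitrary events, which also gives sharp bounds on the cumulative distribution function (cdf) and decides which prediction intervals are valid. With any fixed number of arms, the pmf bounds are given by a single formula whose finitely many rational coefficients do not depend on the outcome space. This property is special to the pmf. From three arms on, it fails for the cdf and for the coverage of every bounded interval of positive length.

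## 1 Introduction

An average treatment effect does not tell us how many people a treatment leaves unaffected, or how many gain a given amount. These are questions about the distribution of the individual treatment effect (ITE), which even an ideal experiment identifies only partially. Zhang and Richardson (2025) showed that its pmf is bounded sharply by adding the Fréchet bounds along a diagonal of the table of potential outcomes. Their theorem takes both margins of that table as input. When some participants do not take the assigned treatment, the margins are generally unidentified and the theorem does not apply.

With known marginals, cdf bounds are given by Fan and Park (2010) and Zhang and Richardson (2024), and general events are covered by Strassen (1965) and Kellerer (1984). Under noncompliance, Balke and Pearl (1997) and Richardson and Robins (2014) treat binary outcomes. Kitagawa (2021) finds the identified set of the marginals for two arms, using the decomposition into compliance types that we also use. Kim (2014) and Lu, Ding and Dasgupta (2018) bound treatment effect distributions under monotone selection. Without monotonicity, Russell (2021) and Song et al. (2024) approach functionals of the joint distribution by linear programming. Closest to our aim, Gabriel, Sachs and Jensen (2023) obtain symbolic two-arm bounds on the probabilities of benefit and of no harm. These are generated by computer, separately for each number of outcome levels, and cover at most eight levels. Boushehrian et al. (2026) give two-arm bounds for any finite number of levels, but for the average effect. We know of no earlier formula for the pmf or cdf of the ITE that allows both unrestricted noncompliance and a general outcome.

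In this work, we supply such formulas and determine how far they extend. Section 2 introduces the model. Section 3 gives explicit pmf bounds for two arms (Theorem 4), together with a formula for arbitrary events (Theorem 5). Section 4 gives the pmf bounds for any number of arms (Theorem 7). Section 5 shows that the coefficients in Theorem 7 must depend on the number of arms, and that no formula of this kind exists for the cdf (Theorem 10). Section 6 presents examples.

## 2 Individual treatment effects in a trial with noncompliance

### 2.1 Binary treatment model with compliance types

A trial has arms $[Q]=\{1,\dots,Q\}$, where $Q\ge2$, each assigned with positive probability. An individual has potential outcomes $Y_0\in\mathcal Y_0$ and $Y_1\in\mathcal Y_1$, and $\mathrm{ITE}=Y_1-Y_0$. The outcome sets are known Borel subsets of $\mathbb R$ with at least two points each.

The individual's *type* $T\subseteq[Q]$ is the set of arms in which they would go untreated. If $Q=2$ and arm 1 is the control arm, the types $\{1\}$, $\{2\}$, $\{1,2\}$ and $\emptyset$ are compliers, defiers, never-takers and always-takers. All types are allowed.

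The assigned arm $Z$ is independent of $(Y_0,Y_1,T)$. We observe $Z$, the treatment $D=1\{Z\notin T\}$ and the outcome $Y=Y_D$. The data therefore identify the measures

$$
\begin{aligned}
a_z(\cdot)&=P(Y\in\cdot\,,D=0\mid Z=z)=P(Y_0\in\cdot\,,z\in T),\\
b_z(\cdot)&=P(Y\in\cdot\,,D=1\mid Z=z)=P(Y_1\in\cdot\,,z\notin T).
\end{aligned}\tag{1}
$$

A distribution of $(Y_0,Y_1,T)$ is *compatible* if it satisfies (1), and we assume that one exists. For a Borel set $E\subseteq\mathcal Y_0\times\mathcal Y_1$, let $\underline P(E)$ be the infimum of $P\{(Y_0,Y_1)\in E\}$ over compatible distributions. The corresponding supremum is $1-\underline P(E^c)$.

We write $\mu(f)=\int f\,d\mu$ and $\|\mu\|=\mu(\mathbb R)$. The symbols $\mu\wedge\nu$, $\mu\vee\nu$ and $(\mu-\nu)^+$ denote the pointwise operations on densities. For discrete outcomes they act cell by cell. Measurable means universally measurable.

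### 2.2 What is known under perfect compliance?

**Theorem 1 (Zhang and Richardson, 2025).** *If $Y_0$ and $Y_1$ are discrete with known marginals, the sharp bounds on $P(\mathrm{ITE}=\delta)$ are*

$$
\sum_i\{P(Y_0=i)+P(Y_1=i+\delta)-1\}^+
\quad\text{and}\quad
\sum_i\min\{P(Y_0=i),P(Y_1=i+\delta)\}.
$$

### 2.3 When is a linear bound valid?

For $u\in\mathbb R^Q$ and $S\subseteq[Q]$, put $u_S=\sum_{z\in S}u_z$.

**Definition 2.** A *certificate* for $E$ is a pair of bounded measurable maps $f:\mathcal Y_0\to\mathbb R^Q$ and $g:\mathcal Y_1\to\mathbb R^Q$ such that

$$
f_S(x)+g_{S^c}(y)\le 1_E(x,y)\qquad\text{for all }x,\ y\text{ and }S\subseteq[Q].\tag{2}
$$

Its *value* is $\operatorname{val}(f,g)=\sum_z\{a_z(f_z)+b_z(g_z)\}$.

By (1), the value is the expectation of $f_T(Y_0)+g_{T^c}(Y_1)$ under every compatible distribution. It is therefore at most $\underline P(E)$.

Define

$$
A_E=\{x\in\mathcal Y_0:\{x\}\times\mathcal Y_1\subseteq E\},\qquad
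B_E=\{y\in\mathcal Y_1:\mathcal Y_0\times\{y\}\subseteq E\}.
$$

These sets are coanalytic, hence measurable. The cases $S=[Q]$ and $S=\emptyset$ of (2) say that $f_{[Q]}\le1_{A_E}$ and $g_{[Q]}\le1_{B_E}$.

**Proposition 3.** *For every Borel $E$, $\underline P(E)$ is the supremum of the values of its certificates. If $E$ is $\{y-x=\delta\}$ or its complement, a compatible distribution attains $\underline P(E)$.*

For finite outcomes, this is the linear programming duality used by Balke and Pearl (1997). Appendix A proves the general case.

## 3 Sharp bounds on the pmf of the ITE in two-arm trials

Whenever we bound $P(\mathrm{ITE}=\delta)$, we first subtract $\delta$ from $Y_1$ and translate $\mathcal Y_1$ and $b_z$ accordingly. Thus

$$
b_z(\cdot)=P(Y-\delta\in\cdot\,,D=1\mid Z=z),
$$

and the event of interest becomes the diagonal. Let $I=\mathcal Y_0\cap\mathcal Y_1$ after this translation. For an unrestricted real outcome, $I=\mathbb R$.

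For $Q=2$, put

$$
\underline a=a_1\wedge a_2,\qquad \hat a_z=a_z-\underline a,\qquad
\underline b=b_1\wedge b_2,\qquad \hat b_z=b_z-\underline b,
$$

and let $\ell(\mu,\nu)=\sup_{i\in\mathbb R}\,(\mu\{i\}+\nu\{i\}-\|\nu\|)^+$.

**Theorem 4.** *In a two-arm trial, the set of values of $P(\mathrm{ITE}=\delta)$ under compatible distributions is exactly*

$$
\big[\max(L_0,L_1,L_2),\ \min(U_0,U_1,U_2)\big],
$$

*where*

$$
\begin{aligned}
L_0&=\ell(\hat a_1,b_2)+\ell(\hat a_2,b_1),\\
L_1&=\sup_{i\ne j}\big[(a_1+b_2)\{i\}+(a_2+b_1)\{j\}\big]-1,\\
L_2&=\ell(\hat b_2,a_1)+\ell(\hat b_1,a_2),\\[4pt]
U_0&=1-\underline a(I^c)-\|(\hat a_1-b_2)^+\|-\|(\hat a_2-b_1)^+\|,\\
U_1&=\big((a_1+b_1)\wedge(a_2+b_2)\big)(I),\\
U_2&=1-\underline b(I^c)-\|(\hat b_2-a_1)^+\|-\|(\hat b_1-a_2)^+\|.
\end{aligned}
$$

Under perfect compliance, $a_2=b_1=0$, while $a_1$ and $b_2$ are the two marginals. Every $U_r$ then equals $\|a_1\wedge b_2\|$. The lower bound becomes $\sup_i(a_1\{i\}+b_2\{i\}-1)^+$, which equals the sum over $i$ because at most one term is positive. So Theorem 4 contains Theorem 1.

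### 3.1 A two-rectangle formula for arbitrary events

With known marginals, the Strassen–Kellerer theorem expresses the least probability of an event through one rectangle inside it. Under noncompliance we need two, one for compliers and one for defiers.

Call a pair $(A,B)$ of measurable sets *admissible* for $E$ if

$$
A_E\subseteq A\subseteq\mathcal Y_0,\qquad B_E\subseteq B\subseteq\mathcal Y_1,\qquad A\times B\subseteq E.
$$

**Theorem 5.** *Let $Q=2$. For every Borel $E$, $\underline P(E)$ is the supremum of $\max(V_0,V_1,V_2)$ over admissible pairs $(A,B)$ and $(A',B')$, where*

$$
\begin{aligned}
V_0={}&\underline a(A_E)+\hat a_1(A)-b_2(B^c)+\hat a_2(A')-b_1(B'^c),\\
V_1={}&a_1(A)+b_2(B)+a_2(A')+b_1(B')-1\\
&-\underline a\big((A\cap A')\setminus A_E\big)-\underline b\big((B\cap B')\setminus B_E\big),\\
V_2={}&\underline b(B_E)+\hat b_2(B)-a_1(A^c)+\hat b_1(B')-a_2(A'^c).
\end{aligned}
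$$

*Proof.* For two arms, (2) reads

$$
\begin{gathered}
f_1(x)+g_2(y)\le1_E(x,y),\qquad f_2(x)+g_1(y)\le1_E(x,y),\\
f_1+f_2\le1_{A_E},\qquad g_1+g_2\le1_{B_E}.
\end{gathered}\tag{3}
$$

Put

$$
\kappa=\|a_1\|+\|a_2\|-1=\|a_1\|-\|b_2\|=\|a_2\|-\|b_1\|.
$$

Under a compatible distribution, $\kappa$ is the share of never-takers minus the share of always-takers. Never-takers contribute the same measure to $a_1$ and $a_2$, and always-takers contribute the same measure to $b_1$ and $b_2$. Hence

$$
-\|\underline b\|\le\kappa\le\|\underline a\|.\tag{4}
$$

Given two admissible pairs and any integer $r$, define

$$
e_r=(1_A+1_{A'}-1_{A_E}-r)^+,\qquad e'_r=(1_B+1_{B'}-1_{B_E}+r-2)^+,
$$

$$
V_r=a_1(A)+b_2(B)+a_2(A')+b_1(B')-1+(1-r)\kappa-\underline a(e_r)-\underline b(e'_r).
$$

For $r=0,1,2$ this agrees with the statement, since $1-\kappa=\|b_1\|+\|b_2\|$ and $1+\kappa=\|a_1\|+\|a_2\|$.

We first show that $V_r$ is a valid lower bound. Take integers $k,k'$ with $k+k'=2-r$, and set

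$$
\bar f_1=1_A+k-1,\quad \bar g_2=1_B-k,\quad
\bar f_2=1_{A'}+k'-1,\quad \bar g_1=1_{B'}-k'.\tag{5}
$$

These functions satisfy the first line of (3). Subtracting $e_r$ from $\bar f_1+\bar f_2$ and $e'_r$ from $\bar g_1+\bar g_2$ enforces the second line. At each point, take $e_r$ from the arm whose $a_z$ has the smaller density, and take $e'_r$ from the arm whose $b_z$ has the smaller density. The result is a certificate of value

$$
\operatorname{val}(\bar f,\bar g)-\underline a(e_r)-\underline b(e'_r)=V_r.
$$

For sharpness, start with any certificate. We apply the threshold rounding familiar from minimum cut problems. For $u\in(0,1)$, replace the four functions by

$$
\lfloor f_1+u\rfloor,\quad\lfloor g_1+u\rfloor,\quad\lceil f_2-u\rceil,\quad\lceil g_2-u\rceil.
$$

Each constraint in (3) contains one function from each arm and has an integer right side. Since $\lfloor s+u\rfloor+\lceil t-u\rceil<s+t+1$, all constraints survive. Averaging over $u$ returns the original functions, so some $u$ does not lower the value. We may therefore assume that $f$ and $g$ are integer-valued.

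Let

$$
k=\max f_1,\qquad A=\{f_1=k\}\cup A_E,\qquad B=\{g_2=1-k\}\cup B_E.
$$

By (3), $g_2\le1-k$ and $(A,B)$ is admissible. Define $k',A',B'$ from $f_2,g_1$ in the same way, and put $r=2-k-k'$. Then $f\le\bar f$ and $g\le\bar g$, with $\bar f,\bar g$ as in (5). The second line of (3) also gives $f_1+f_2\le\bar f_1+\bar f_2-e_r$. Thus

$$
\begin{aligned}
a_1(f_1)+a_2(f_2)&=\hat a_1(f_1)+\hat a_2(f_2)+\underline a(f_1+f_2)\\
&\le a_1(\bar f_1)+a_2(\bar f_2)-\underline a(e_r).
\end{aligned}
$$

Adding the corresponding inequality for $g$ yields $\operatorname{val}(f,g)\le V_r$.

Finally, $V_{r-1}-V_r=\kappa-\|\underline a\|$ for $r\le0$, and $V_{r+1}-V_r=-\kappa-\|\underline b\|$ for $r\ge2$. Both differences are nonpositive by (4), so only $r=0,1,2$ matter. Proposition 3 finishes the proof. $\square$

Each of $V_0,V_1,V_2$ is nondecreasing in all four sets. We may therefore always enlarge an admissible pair.

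### 3.2 Proof of Theorem 4

**Upper bound.** Let $E=\{x\ne y\}$. Then $A_E=\mathcal Y_0\setminus I$ and $B_E=\mathcal Y_1\setminus I$. The two sets in an admissible pair are disjoint, so it suffices to take

$$
A=A_E\cup C,\qquad B=B_E\cup(I\setminus C),\qquad C\subseteq I,
$$

and likewise $A',B'$ with a set $C'\subseteq I$. For these pairs,

$$
V_0=\underline a(I^c)+(\hat a_1-b_2)(A)+(\hat a_2-b_1)(A').
$$

Both signed measures are nonnegative on $A_E$ and nonpositive outside $\mathcal Y_0$. Choosing $C$ and $C'$ as their positive sets within $I$ gives $\sup V_0=1-U_0$. Symmetrically, $\sup V_2=1-U_2$.

Write $\rho_z=a_z+b_z$. The contribution of $I^c$ to $V_1+1$ is $(\rho_1+\rho_2)(I^c)$. Within $I$, the contributing measures are:

| Region | $C\setminus C'$ | $C'\setminus C$ | $C\cap C'$ | $I\setminus(C\cup C')$ |
|---|---|---|---|---|
| Measure | $\rho_1$ | $\rho_2$ | $a_1\vee a_2$ | $b_1\vee b_2$ |

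Each is at most $\rho_1\vee\rho_2$, and equality is reached using only the first two regions. Hence

$$
\sup V_1=(\rho_1+\rho_2)(I^c)+(\rho_1\vee\rho_2)(I)-1=1-U_1.
$$

Theorem 5 gives $1-\underline P(E)=\min(U_0,U_1,U_2)$.

**Lower bound.** Let $E=\{x=y\}$. Both outcome sets have at least two points, so $A_E=B_E=\emptyset$. Every admissible pair is contained in one of the admissible pairs

$$
(\{i\}\cap\mathcal Y_0,\{i\}\cap\mathcal Y_1)\ \ (i\in\mathbb R),\qquad
(\mathcal Y_0,\emptyset),\qquad(\emptyset,\mathcal Y_1).
$$

On these, $\hat a_1(A)-b_2(B^c)$ takes the respective values

$$
\hat a_1\{i\}+b_2\{i\}-\|b_2\|,\qquad \kappa-\|\underline a\|\le0,\qquad 0.
$$

Its supremum is therefore $\ell(\hat a_1,b_2)$. Treating $(A',B')$ in the same way gives $\sup V_0=L_0$. Symmetrically, $\sup V_2=L_2$. For $V_1$ there are three cases.

*Case 1: the pairs sit at distinct points $i$ and $j$.* Then $V_1=(a_1+b_2)\{i\}+(a_2+b_1)\{j\}-1$, whose supremum is $L_1$.

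*Case 2: both pairs sit at $i$.* Then $V_1=a_z\{i\}+b_{z'}\{i\}-1$ for some arms $z,z'$. If $z=z'$, this is at most $0\le L_0$. Otherwise it is at most $L_1$.

*Case 3: one pair is $(\mathcal Y_0,\emptyset)$ or $(\emptyset,\mathcal Y_1)$.* By symmetry between the arms, let it be $(A',B')$. Then $V_1$ equals $\hat a_1(A)-b_2(B^c)\le L_0$ or $\hat b_2(B)-a_1(A^c)\le L_2$, respectively.

Thus $\underline P(E)=\max(L_0,L_1,L_2)$. Both endpoints are attained by Proposition 3. Mixtures of compatible distributions are compatible, so every intermediate value is attained too. $\square$

### 3.3 When is a prediction interval valid?

An interval $[c,d]$ is a valid $1-\alpha$ prediction interval for all compatible distributions exactly when $\underline P(c\le y-x\le d)\ge1-\alpha$. Theorem 5 expresses this coverage through four scalar thresholds, and each cdf bound through two.

**Corollary 6.** *For the events below, it suffices in Theorem 5 to use $(\mathbb R,\emptyset)$, $(\emptyset,\mathbb R)$ and the listed pairs. Each pair is intersected with the outcome sets and then enlarged by $A_E$ and $B_E$.*

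| Event | $A$ | $B$ |
|---|---|---|
| $c\le\mathrm{ITE}\le d$ | $[s,t]$ | $[t+c,\,s+d]$ |
| $\mathrm{ITE}\le d$ | $[s,\infty)$ | $(-\infty,\,s+d]$ |
| $\mathrm{ITE}>d$ | $H=(-\infty,s)$ or $(-\infty,s]$ | $H^c+d$ |

*Proof.* Each listed rectangle lies in its event. An admissible pair with both sets nonempty is contained in the listed pair given by $s=\inf A$ and $t=\sup A$ in the first two rows, and by $H=\bigcup_{x\in A}(-\infty,x]$ in the third. Monotonicity of $V_0,V_1,V_2$ gives the claim. $\square$

For ordinal outcomes, the last two rows give the sharp bounds on benefit and no harm studied by Gabriel, Sachs and Jensen (2023), now for every number of levels.

## 4 Beyond two arms

The rounding argument used the fact that each constraint involves only two functions, which is false when $Q\ge3$. For the pmf we use a different property: the constraints link different outcome values through finitely many numbers.

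Translate by $\delta$ as in Section 3. Let $p(y)\in[0,\infty)^{2Q}$ be the vector of densities of $(a_1,\dots,a_Q,b_1,\dots,b_Q)$ with respect to a $\sigma$-finite measure $m$. For discrete outcomes, $p(y)$ lists the observed cell probabilities and the integrals below are sums.

Let $\mathcal S$ be the family of nonempty proper subsets of $[Q]$. For $\lambda\in\mathbb R^{\mathcal S}$ and $\epsilon\in\{0,1\}$, let $\mathcal P_\epsilon(\lambda)$ consist of the $(u,v)\in\mathbb R^Q\times\mathbb R^Q$ with

$$
u_S\le\lambda_S,\quad v_{S^c}\le1-\lambda_S\quad(S\in\mathcal S),\qquad
u_S+v_{S^c}\le\epsilon\quad(S\subseteq[Q]).
$$

For $\theta\in[0,1]^{\mathcal S}$ and $J\subseteq\mathcal S$, let $\mathcal R_J(\lambda,\theta)$ consist of the $(u,v)$ with $u_{[Q]}\le0$, $v_{[Q]}\le0$ and

$$
u_S\le\lambda_S+\theta_S1\{S\in J\},\qquad
v_{S^c}\le-\lambda_S-\theta_S1\{S\notin J\}\qquad(S\in\mathcal S).
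$$

Write $h(\mathcal P,p)=\max_{w\in\mathcal P}w\cdot p$. Finally, let $\Gamma_Q$ be the finite set of fractions whose numerator and denominator have absolute value at most $k!\,\{(2Q+1)!\}^k$, where $k=2^{Q+1}$.

**Theorem 7.** *For every $Q\ge2$, the set of values of $P(\mathrm{ITE}=\delta)$ under compatible distributions is $[L,U]$, where*

$$
U=1-\max_{\lambda}\int h\big(\mathcal P_{1\{y\notin I\}}(\lambda),\,p(y)\big)\,dm(y),\tag{6}
$$

$$
L=\max_{\lambda,\theta}\ \sup_{(i_S)\in\mathbb R^{\mathcal S}}\int h\big(\mathcal R_{\{S:\,i_S=y\}}(\lambda,\theta),\,p(y)\big)\,dm(y).\tag{7}
$$

*The maxima are over the finite sets $\lambda\in\Gamma_Q^{\mathcal S}$ and $\theta\in(\Gamma_Q\cap[0,1])^{\mathcal S}$.*

Only finitely many polyhedra occur, and they depend on $Q$ alone. Each integrand is a maximum of finitely many linear forms in $p(y)$. The shape of Theorem 1 thus persists. The upper bound is built from sums of cellwise terms, and the lower bound singles out at most $2^Q-2$ outcome values.

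### 4.1 Proof of Theorem 7

Let $\xi$ stand for $\lambda$ or $(\lambda,\theta)$. Each polyhedron has the form $\{w:Mw\le R\xi+c\}$, with all entries of $M,R,c$ in $\{0,\pm1\}$. The matrix $M$ is nonnegative, has no zero row, and contains every row of the identity matrix. The polyhedron is therefore nonempty and bounded above in each coordinate. For every $p\ge0$, the linear program defining $h$ has an optimal basis, and hence an optimal vertex.

**Step 1: the bounds are valid.** Fix any real $\lambda$. For (7), also fix $\theta\in[0,1]^{\mathcal S}$ and $(i_S)$. At each $y$, let $(f(y),g(y))$ be the first optimal vertex in a fixed ordering. These maps are measurable and take finitely many values, and $\operatorname{val}(f,g)$ is the integral in question.

In (6), the constraints give $f_S(x)+g_{S^c}(y)\le1$ for all $x,y,S$. They give $f_S(y)+g_{S^c}(y)\le0$ for $y\in I$. So $(f,g)$ is a certificate for $\{x\ne y\}$.

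In (7), for $S\in\mathcal S$ we have

$$
f_S(x)+g_{S^c}(y)\le\theta_S\big(1\{x=i_S\}-1\{y\ne i_S\}\big)\le1\{x=y\}.
$$

Together with $f_{[Q]}\le0$ and $g_{[Q]}\le0$, this makes $(f,g)$ a certificate for $\{x=y\}$.

**Step 2: the bounds are sharp with real parameters.** Take any certificate for either event. Extend $f$ and $g$ to $\mathbb R$ by setting every coordinate equal to a sufficiently negative constant outside their domains. The value is unchanged.

For $\{x\ne y\}$, the inequality $f_S(x)+g_{S^c}(y)\le1$ now holds on all of $\mathbb R^2$. With $\lambda_S=\sup f_S$, we get $(f(y),g(y))\in\mathcal P_{1\{y\notin I\}}(\lambda)$ for every $y$.

For $\{x=y\}$, inequality (2) now holds on all of $\mathbb R^2$, and $f_{[Q]},g_{[Q]}\le0$. Fix $S\in\mathcal S$.

*Case 1: $f_S(i)+g_{S^c}(i)\le0$ for all $i$.* Then $\sup f_S+\sup g_{S^c}\le0$. Take $\theta_S=0$, $\lambda_S=\sup f_S$ and any $i_S$.

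*Case 2: the sum is positive at some $i$.* Take

$$
i_S=i,\qquad \lambda_S=-g_{S^c}(i),\qquad \theta_S=f_S(i)+g_{S^c}(i)\in(0,1].
$$

For $y\ne i$, inequality (2) at $(y,i)$ and at $(i,y)$ gives

$$
f_S(y)\le\lambda_S,\qquad g_{S^c}(y)\le-f_S(i)=-\lambda_S-\theta_S.
$$

At $y=i$, the two required constraints hold with equality.

With these choices, $(f(y),g(y))\in\mathcal R_{\{S:\,i_S=y\}}(\lambda,\theta)$ for every $y$. For both events, the value of the certificate is therefore at most the corresponding integral. By Proposition 3, (6) and (7) hold with suprema over real parameters.

**Step 3: finitely many parameters suffice.** We use the basis decomposition of parametric linear programming (Walkup and Wets, 1969), chosen so that it does not depend on $p$.

For each of the finitely many triples $(M,R,c)$ and each choice of $2Q$ independent rows, the basic solution is affine in $\xi$. Its slack in another row, multiplied by the determinant of the basis, is up to sign a minor of order $2Q+1$ of $[M\mid R\xi+c]$. This minor is affine in $\xi$. Its coefficients, including the constant term, are integers of absolute value at most $(2Q+1)!$.

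Cut the parameter space along the zero sets of all nonconstant minors of this kind, and along the hyperplanes $\xi_j=0$ and $\xi_j=1$. This gives finitely many closed, full-dimensional cells. Each lies in an orthant and so has vertices. Since $\xi$ has fewer than $2^{Q+1}$ coordinates, Cramer's rule puts every coordinate of every vertex in $\Gamma_Q$.

Fix a cell and $p\ge0$, and choose a basis that is optimal at an interior point of the cell. No slack changes sign on the cell, so the basis remains primal feasible throughout it. Dual feasibility does not involve $\xi$. The basis is therefore optimal on the whole cell, and $h$ is affine in $\xi$ there.

It follows that the integral in (6), and the integral in (7) for fixed $(i_S)$, are affine on each cell. By Step 1 they are at most 1, so they attain their maxima at vertices. This proves (6) and (7). Attainment of every value in $[L,U]$ follows from Proposition 3 and mixing. $\square$

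### 4.2 In what sense is this a closed form?

Say that a bound has *fixed coefficients* if there is a finite set $\mathcal C\subset\mathbb Q$ with the following property. For all finitely supported data, the bound is a linear combination of the observed cell probabilities with coefficients in $\mathcal C$. The combination may vary with the data, as it does when a formula contains maxima and minima.

**Corollary 8.** *For each $Q$, both sharp pmf bounds have fixed coefficients. In particular, there is a positive integer $M_Q$ such that, if all observed probabilities are multiples of $1/n$, both bounds are multiples of $1/(nM_Q)$.*

*Proof.* Let $\mathcal C$ contain the coordinates of all vertices of the finitely many rational polyhedra in Theorem 7, and let $M_Q$ be a common denominator. With finite support, the integral in (7) takes finitely many values as $(i_S)$ varies, so the supremum is attained. $\square$

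## 5 The limits to closed-form bounds

### 5.1 Can the coefficients be free of the number of arms?

**Proposition 9.** *Suppose that in arm $z\in[Q]$ the outcome is uniform on $\{0,\dots,Q+1\}$, and that $D=0$ exactly when $Y\in\{0,z\}$. The sharp lower bound on $P(\mathrm{ITE}=0)$ is*

$$
\frac1{Q+2}\cdot\frac{Q(Q-2)}{Q-1}.
$$

*Hence every valid choice of $M_Q$ in Corollary 8 is divisible by $Q-1$.*

*Proof.* Measure mass in units of $1/(Q+2)$. For each $k\in[Q]$, the individuals with $Y_0=k$ and $k\in T$ have mass 1. Since $a_z\{k\}=0$ for $z\ne k$, they are treated in every other arm. The supports of the $b_z$ then force $Y_1\in\{k,Q+1\}$.

Those with $Y_1=Q+1$ are each counted $Q-1$ times in $\sum_z b_z\{Q+1\}=Q$. Their total mass is thus at most $Q/(Q-1)$. This leaves mass at least $Q(Q-2)/(Q-1)$ with $Y_1=Y_0$.

For equality, let $t=1/(Q-1)$. Give type $\{k\}$ the outcome pairs $(k,Q+1)$, $(0,k)$ and $(k,k)$, with masses $t$, $t$ and $1-t$. Give type $[Q]$ the pair $(0,1)$ with mass $1-t$. This reproduces the data and attains the bound. The last claim holds because $Q(Q-2)$ and $Q-1$ are coprime. $\square$

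### 5.2 Is there such a formula for the cdf or for prediction intervals?

With two arms, Theorem 5 covers every event. With three arms the pmf and the cdf behave differently. Let $F_0=0$, $F_1=1$ and $F_k=F_{k-1}+F_{k-2}$ be the Fibonacci numbers.

**Theorem 10.** *Let $Q\ge3$ and $\mathcal Y_0=\mathcal Y_1=\mathbb R$. Let $\Delta\ne\mathbb R$ be an interval of positive length, possibly a half-line. For every $n\ge3$ there are compatible data, with all probabilities multiples of $1/(3n)$, for which the sharp lower bound on $P(\mathrm{ITE}\in\Delta)$ is*

$$
\frac1{3nF_n}.
$$

*There are also such data for which the sharp upper bound is $1-1/(3nF_n)$. Neither bound has fixed coefficients.*

Together with Corollary 8, this gives a dichotomy for $Q\ge3$. Among nonempty proper intervals, the sharp bounds have fixed coefficients exactly for single points.

*Proof.* First take $Q=3$ and $\Delta=(-\infty,0]$. Read arm labels modulo 3, and measure mass in units of $1/(3n)$.

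**A compatible distribution.** Put $t_k=F_{n+1-k}/F_n$ for $1\le k\le n+1$. Then

$$
t_1=1,\qquad t_n=1/F_n,\qquad t_{n+1}=0,\qquad t_k=t_{k+1}+t_{k+2}\quad(k<n).
$$

For each $k=2,\dots,n$, create four groups:

| $Y_0$ | $Y_1$ | Type | Mass |
|---|---|---|---|
| $2k$ | $2k+1$ | $\{k\}$ | $1-t_k$ |
| $2k-2$ | $2k+1$ | $\{k-1\}$ | $t_k$ |
| $2k-4$ | $2k+1$ | $\{k-2\}$ | $t_k$ |
| $0$ | $2k+1$ | $\{k+1,k+2\}$ | $2-2t_k$ |

Add one group with outcomes $(2n,1)$, type $\{n\}$ and mass $t_n$. The mass used so far is at most $3(n-1)$. Give the remaining mass, which is at least 3, the outcomes $(0,1)$, and choose its types so that $b_z\{1\}=1$ in every arm.

From the table,

$$
(b_k,b_{k+1},b_{k+2})\{2k+1\}=(2,1,1)\qquad(2\le k\le n).
$$

For $1\le k\le n$, the untreated outcome $2k$ occurs only in arm $k$. Its mass is $t_2+t_3$ for $k=1$, is $1-t_k+t_{k+1}+t_{k+2}$ for $1<k<n$, and is $(1-t_n)+t_n$ for $k=n$. All of these equal 1. The only remaining cells are the $a_z\{0\}$, which are integers because each arm has total mass $3n$.

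So all observed masses are integers. The only group with $Y_1\le Y_0$ has mass $1/F_n$.

**A matching certificate.** Set $f(0)=0$, $g(1)=0$ and

$$
\begin{aligned}
f_k(2k)&=F_k&&(1\le k\le n),\\
(g_k,g_{k+1},g_{k+2})(2k+1)&=(0,-F_{k-1},-F_{k-2})&&(2\le k\le n).
\end{aligned}
$$

Set every unspecified coordinate of $f$ and $g$ to $-F_n$. These coordinates carry no observed mass. The largest left side of (2), over all $S$, is

$$
\sigma(x,y)=\sum_z\max\{f_z(x),g_z(y)\}.
$$

Since $-F_n\le g_z\le0$, we have $\sigma(x,y)\le0$ unless $x=2k$ with $1\le k\le n$. For such $x$,

$$
\sigma(2k,y)=F_k+\sum_{z\not\equiv k}g_z(y)\le F_n.
$$

This is negative if $y$ is not an observed treated outcome. If $y=2j+1>2k$ is observed, it equals $F_k-F_l$, where $l$ is the member of $\{j-2,j-1,j\}$ congruent to $k$. Since $j\ge k$, we have $l\ge k$, and so $\sigma(2k,y)\le0$.

Thus $\sigma\le F_n$ everywhere, and $\sigma$ is positive only at pairs of observed outcomes with $y<x$. Hence $(f,g)/F_n$ is a certificate for $\{y\le x\}$. In our units its value is

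$$
\frac1{F_n}\Big\{\sum_{k=1}^nF_k-\sum_{k=2}^n(F_{k-1}+F_{k-2})\Big\}=\frac1{F_n}.
$$

The sharp lower bound is therefore $1/(3nF_n)$.

**Other intervals and more arms.** Let $c$ be a finite endpoint of $\Delta$, and replace $(Y_0,Y_1)$ by $(\eta Y_0,\,c+\eta Y_1)$. At pairs of observed outcomes, $y-x$ is odd and bounded. For small $\eta\ne0$ of one sign, $c+\eta(y-x)$ lies in $\Delta$ exactly when $y<x$. For the other sign, it lies outside $\Delta$ exactly when $y<x$. Transforming the distribution and the certificate gives the two stated bounds.

For $Q>3$, let each additional arm copy arm 1, and give it zero coefficients in the certificate.

Finally, fixed coefficients with common denominator $M$ would make these bounds multiples of $1/(3nM)$. This is impossible once $F_n>M$. $\square$

## 6 Discussion

### 6.1 Synthetic data examples

Take $\delta=0$ and unrestricted outcomes. In each row below, $(D,Y)$ is uniform on the listed pairs within each arm. Matching the two lists in order gives a compatible population.

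| Arm 1 | Arm 2 | $(L_0,L_1,L_2)$ | $(U_0,U_1,U_2)$ |
|---|---|---|---|
| $(0,0),(1,1)$ | $(1,0),(0,1)$ | $(1,1,1)$ | $(1,1,1)$ |
| $(0,0),(0,1),(0,2)$ | $(1,0),(0,1),(0,2)$ | $(\frac13,0,0)$ | $(1,1,1)$ |
| $(0,0),(0,1),(1,1)$ | $(1,0),(0,1),(1,1)$ | $(0,\frac13,0)$ | $(1,1,1)$ |
| $(0,1),(1,0)$ | $(1,0),(0,2)$ | $(0,0,0)$ | $(0,\frac12,1)$ |
| $(0,0),(0,1),(1,0)$ | $(1,1),(0,1),(1,0)$ | $(0,0,0)$ | $(1,\frac23,1)$ |

In the first row, there can be no never-takers or always-takers, and both marginals are identified as Bernoulli$(1/2)$. Theorem 1 applied to them gives $[0,1]$, whereas Theorem 4 shows that the effect is zero almost surely. Applying Theorem 1 to all compatible marginals therefore does not give the sharp bounds.

The other rows, together with the symmetry between treatment and control, show that none of the six expressions in Theorem 4 can be dropped.

### 6.2 Further discussion

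For finite outcomes, Song et al. (2024) show that several weaker versions of the instrumental variable model have the same identified set for the distribution of $(Y_0,Y_1)$. Our bounds are therefore sharp in those models as well.

The bounds in Theorem 4 can be evaluated in time linear in the number of outcome levels. The set $\Gamma_Q$ in Theorem 7 is very large, so for $Q\ge3$ that theorem describes the form of the bounds and is not a practical way to compute them. We have not determined a smallest list of parameters, even for three arms. All results here concern identification and do not address sampling error.

## References

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *J. Amer. Statist. Assoc.* 92, 1171–1176.

Boushehrian, A., Badri, M. R., Akbari, S. and Kiyavash, N. (2026). Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802.

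Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 42–47.

Fan, Y. and Park, S. S. (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory* 26, 931–951.

Gabriel, E. E., Sachs, M. C. and Jensen, A. K. (2023). Sharp symbolic nonparametric bounds for measures of benefit in observational and imperfect randomized studies with ordinal outcomes. arXiv:2305.10555.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Kellerer, H. G. (1984). Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete* 67, 399–432.

Kim, J. H. (2014). Partial identification of distributional parameters in triangular systems. arXiv:1411.2056.

Kitagawa, T. (2021). The identification region of the potential outcome distributions under instrument independence. *J. Econometrics* 225, 231–253.

Lu, J., Ding, P. and Dasgupta, T. (2018). Treatment effects on ordinal outcomes: causal estimands and sharp bounds. *J. Educ. Behav. Stat.* 43, 540–567.

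Richardson, T. S. and Robins, J. M. (2014). ACE bounds; SEMs with equilibrium conditions. *Statist. Sci.* 29, 363–366.

Russell, T. M. (2021). Sharp bounds on functionals of the joint distribution in the analysis of treatment effects. *J. Bus. Econom. Statist.* 39, 532–546.

Song, Y., Guo, F. R., Chan, K. C. G. and Richardson, T. S. (2024). The categorical instrumental variable model: characterization, partial identification, and statistical inference. arXiv:2405.09510.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 423–439.

Walkup, D. W. and Wets, R. J.-B. (1969). Lifting projections of convex polyhedra. *Pacific J. Math.* 28, 465–475.

Zhang, Z. and Richardson, T. S. (2024). Bounds on the distribution of a sum of two random variables: revisiting a problem of Kolmogorov with application to individual treatment effects. arXiv:2405.08806.

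Zhang, Z. and Richardson, T. S. (2025). Individual treatment effect: prediction intervals and sharp bounds. arXiv:2506.07469.

## Appendix A: Proof of Proposition 3

We use three published results.

1. **Two-marginal duality** (Kellerer, 1984). For finite measures $\mu,\nu$ of equal mass on standard Borel spaces and a Borel set $E$,
$$
\inf_\pi\pi(E)=\sup_{A\times B\subseteq E}\{\mu(A)+\nu(B)-\|\mu\|\},
$$
where $\pi$ ranges over their couplings and $A,B$ are measurable.

2. **Minimax** (Fan, 1953). Let $\mathcal K$ be compact and convex, and let $\Phi$ be convex. If a real function on $\mathcal K\times\Phi$ is affine in each argument and continuous in the first, then $\min_{\mathcal K}\sup_\Phi=\sup_\Phi\min_{\mathcal K}$.

3. **Selection** (Jankov–von Neumann; Kechris, 1995, Theorems 18.1 and 21.10). A Borel subset of a product of standard Borel spaces has a measurable projection, and contains the graph of a measurable function defined on that projection.

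### A.1 Duality

Put $m=\sum_z(a_z+b_z)$. Let $\mathcal K$ consist of all families of measures $0\le\mu_S\le m$ on $\mathcal Y_0$, for $S\ne\emptyset$, and $0\le\nu_S\le m$ on $\mathcal Y_1$, for $S\ne[Q]$. Viewed through densities in $L^\infty(m)$, this set is convex and weak-* compact.

Let $\Phi$ consist of all tuples $(f,g,(\phi_S,\psi_S)_{S\subseteq[Q]})$ of bounded measurable functions with

$$
\phi_S(x)+\psi_S(y)\le1_E(x,y),\qquad\phi_\emptyset=0,\qquad\psi_{[Q]}=0.
$$

The maps $f$ and $g$ are otherwise unconstrained. The minimax theorem applies to

$$
\mathcal L=\operatorname{val}(f,g)+\sum_{S\ne\emptyset}\mu_S(\phi_S-f_S)+\sum_{S\ne[Q]}\nu_S(\psi_S-g_{S^c}).
$$

The supremum of $\mathcal L$ over $\Phi$ is infinite unless

$$
a_z=\sum_{S\ni z}\mu_S,\qquad b_z=\sum_{S\not\ni z}\nu_S,\qquad
\|\mu_S\|=\|\nu_S\|\quad(S\in\mathcal S).\tag{8}
$$

To see this, vary $f$ and $g$ for the first two conditions, and take $\phi_S=-\psi_S$ constant for the third. Under (8), two-marginal duality shows that the supremum equals

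$$
\mu_{[Q]}(A_E)+\nu_\emptyset(B_E)+\sum_{S\in\mathcal S}\inf_{\pi_S}\pi_S(E),\tag{9}
$$

where $\pi_S$ ranges over couplings of $\mu_S$ and $\nu_S$.

Every compatible distribution gives a member of $\mathcal K$ satisfying (8), namely $\mu_S=P(Y_0\in\cdot\,,T=S)$ and $\nu_S=P(Y_1\in\cdot\,,T=S)$. Its probability of $E$ is at least (9).

Conversely, given a family satisfying (8), choose any couplings $\pi_S$. For type $[Q]$, select the unobserved $Y_1$ measurably so that $(Y_0,Y_1)\notin E$ whenever $Y_0\notin A_E$. Treat type $\emptyset$ symmetrically. This produces compatible distributions whose probabilities of $E$ have infimum (9). Hence

$$
\min_{\mathcal K}\sup_\Phi\mathcal L=\underline P(E).
$$

In the other order, $\min_{\mathcal K}\mathcal L=\operatorname{val}(f,g)-m(e)-m(e')$, where

$$
e=\sum_{S\ne\emptyset}(f_S-\phi_S)^+,\qquad e'=\sum_{S\ne[Q]}(g_{S^c}-\psi_S)^+,
$$

extended by zero outside $\mathcal Y_0$ and $\mathcal Y_1$. Subtract $e$ from every $f_z$ and $e'$ from every $g_z$. The new maps satisfy $f_S\le\phi_S$ and $g_{S^c}\le\psi_S$ for all $S$, so they form a certificate. The value falls by at most $m(e)+m(e')$.

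The supremum of certificate values is therefore at least $\sup_\Phi\min_{\mathcal K}\mathcal L=\underline P(E)$. The reverse inequality was noted after Definition 2.

### A.2 Attainment

The minimum over $\mathcal K$ is attained. It remains to attain each infimum in (9) when $E$ is the diagonal or its complement, after translation by $\delta$. Ignore types of mass zero, and normalize $\mu_S,\nu_S$ to probability measures $\mu,\nu$.

No coupling puts more than $\|\mu\wedge\nu\|$ on the diagonal. Placing $\mu\wedge\nu$ there and coupling the remainders attains this maximum.

For the minimum, let $t$ be a median of $(\mu+\nu)/2$. Split $\mathbb R$ into $(-\infty,t)$, $\{t\}$ and $(t,\infty)$. Each outer cell has $(\mu+\nu)$-mass at most 1. By Theorem 1, the cell labels can be coupled so that they agree with probability $(\mu\{t\}+\nu\{t\}-1)^+$. Drawing the two outcomes from their conditional distributions given the labels puts at most this mass on the diagonal. By the Fréchet inequality, every coupling puts at least this mass at $(t,t)$. The minimum is therefore attained. $\square$
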